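# A Pattern-Independent Hardness Proof for the Order-Preserving Submatrix Problem

Claude

*Autonomous unpublished manuscript*

Trapp and Prokopyev showed that it is NP-complete to decide whether a matrix has a submatrix of given size whose rows all follow a fixed up–down pattern. Their reduction is tailored to the pattern, and its analysis rests on an eight-case procedure. We give a short proof in which one instance serves all patterns and no such procedure is needed. It yields NP-hardness for every pattern, and NP-completeness when the pattern is computable in polynomial time, as the original statement implicitly assumes.

Key words: biclustering; order-preserving submatrix; computational complexity; biclique

---

## 1 Introduction

Consider a data matrix $A=(a_{ij})_{m\times n}$ and a sign vector $w=(w_1,\ldots,w_{n-1})\in\{-1,+1\}^{n-1}$. A set $\mathcal F$ of $k$ rows and a sequence $s_1,\ldots,s_\ell$ of distinct columns form a *$w$-submatrix* of size $k\times\ell$ if

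$$w_t\,a_{i,s_t}<w_t\,a_{i,s_{t+1}}\qquad\text{for all } i\in\mathcal F \text{ and } 1\le t<\ell. \tag{1}$$

The columns may be taken in any order, and $w_t$ says whether the selected rows rise or fall at step $t$.

When all signs equal $+1$, these are the order-preserving submatrices (OPSMs) of Ben-Dor et al. [1], who introduced them for gene expression analysis and proved the associated decision problem NP-complete. Approximation algorithms for a minimization variant are given by Hochbaum and Levin [3]. Trapp and Prokopyev [9, Theorem 2] extended NP-completeness to every fixed pattern. That theorem is our subject, and we know of no other proof of it.

The reductions in [1, 9] start from a bipartite graph. They record an edge by its column number and a non-edge by a very small entry. The obstacle for general patterns is that a very small entry is allowed at any local minimum. The proof in [9] therefore locates the local minima, adds an auxiliary column for each, and adjusts the target size by their number. It then interleaves the two kinds of columns using eight placement rules.

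Our proof starts from an observation that holds for every pattern:

> *In a $w$-submatrix with at least two columns, no column contains both the largest and the smallest value of $A$.*

We record a non-edge by a block in which these two values are well mixed. No large part of such a block fits anywhere in any pattern. Local minima, auxiliary columns and placement cases all disappear. In their place we need one dimension count and one pigeonhole estimate, and the matrix is larger, though still of polynomial size.

The tools are known. Recording edges by column numbers comes from [1]. The mixed block is the Sylvester–Hadamard matrix. Roth and Viswanathan [8] substituted Hadamard blocks for matrix entries in a hardness proof, and Dan et al. [2] did so for a weighted biclique problem. The dimension count is the usual rectangle bound for the inner product function (see [6]). The rule we use to arrange distinct numbers in a given pattern is folklore, and it also underlies the procedure in [9]. Our contribution is to combine these tools with the observation above, so that the reduction never looks at the pattern.

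Section 2 contains the complete proof, starting from the Clique problem. Section 3 adds two remarks on which that proof does not depend.

## 2 Computational Complexity Issues

A *pattern* $w$ specifies a sign vector of length $n-1$ for every number of columns $n$, for example the prefixes of an infinite sequence. We require no relation between the vectors for different $n$. Each pattern defines a decision problem, $w$-OPSM.

**Instance:** A rational matrix $A=(a_{ij})_{m\times n}$ and positive integers $k\le m$, $\ell\le n$.

**Question:** Does $A$ have a $w$-submatrix of size $k\times\ell$?

**Theorem 1** (cf. [9, Theorem 2]) *The $w$-OPSM problem is NP-hard for every pattern $w$. It is NP-complete if the signs of $w$ can be computed in time polynomial in $n$.*

Access to the signs is implicit in [9], where the reduction itself reads them. Here it serves only to check a certificate. We reduce from the following *Biclique* problem.

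**Instance:** A bipartite graph $G=(V,U,E)$ with $E\subseteq V\times U$, and positive integers $K\le|V|$, $L\le|U|$.

**Question:** Does $G$ have a $K\times L$ biclique, that is, sets $\bar V\subseteq V$ and $\bar U\subseteq U$ with $|\bar V|=K$, $|\bar U|=L$ and $\bar V\times\bar U\subseteq E$?

Biclique is NP-hard by a standard reduction (cf. [4]) from the NP-complete Clique problem [5]. A simple graph on $p$ vertices has a clique of size $c$, where $2\le c<p$, exactly when some $\binom c2$ of its edges all avoid some $p-c$ of its vertices. So let $V$ be its vertices, $U$ its edges and $E$ the non-incident pairs, and put $K=p-c$ and $L=\binom c2$. Graphs with fewer than $\binom c2$ edges are rejected at once.

**Proof of Theorem 1.** Given the signs, (1) can be checked in polynomial time, so it remains to prove hardness.

Let $(G,K,L)$ be a Biclique instance. Let $q=2^d$ be the least power of two greater than $|V||U|$, and let $D=\mathbb F_2^{2d}$, so that $|D|=q^2$. The rows of $A$ are the pairs $(v,x)\in V\times D$. Its columns are the pairs $(u,y)\in U\times D$, numbered $1,\ldots,n$ in any order. Put $M=n+1$. For row $i=(v,x)$ and the column $(u,y)$ with number $j$, define

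$$a_{ij}=\begin{cases} j, & (v,u)\in E,\\ (-1)^{x\cdot y}M, & (v,u)\notin E.\end{cases} \tag{2}$$

Since $q\le2|V||U|$, the construction takes polynomial time. We show that, whatever $w$ is, $G$ has a $K\times L$ biclique if and only if $A$ has a $w$-submatrix of size $Kq^2\times Lq^2$.

Suppose that $(\bar V,\bar U)$ is a $K\times L$ biclique. Select the rows $\bar V\times D$ and the columns $\bar U\times D$. Every selected entry equals its column number. For $t=1,\ldots,Lq^2-1$, let $s_t$ be the smallest unused selected column if $w_t=+1$, and the largest otherwise. Put the remaining column last. Since $s_{t+1}$ was still unused when $s_t$ was chosen, (1) holds.

Conversely, take any $w$-submatrix. Let $X_v$ be the set of $x$ for which row $(v,x)$ is selected, and $Y_u$ the set of $y$ for which column $(u,y)$ is selected. Call $v$ *heavy* if $|X_v|>q$, and $u$ *heavy* if $|Y_u|>q$. We claim that

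$$\text{every heavy } v\in V \text{ is adjacent to every heavy } u\in U. \tag{3}$$

Suppose that $v$ and $u$ are heavy and non-adjacent. As $u$ is heavy, at least two columns are selected. By (1), each selected column is entrywise strictly below, or entrywise strictly above, a neighboring column of the submatrix. It therefore cannot contain both $M$ and $-M$ in the selected rows. Fixing $x_0\in X_v$, we obtain from (2)

$$(x-x_0)\cdot y=0\qquad\text{for all } x\in X_v,\ y\in Y_u.$$

Thus $X_v-x_0$ and $Y_u$ span orthogonal subspaces of $\mathbb F_2^{2d}$, whose dimensions must sum to at most $2d$. But each has more than $2^d$ elements, and hence dimension greater than $d$. This contradiction proves (3).

Now let the submatrix have size $Kq^2\times Lq^2$. At least $K$ vertices of $V$ are heavy, since otherwise the number of selected rows would be at most

$$(K-1)q^2+|V|\,q<Kq^2.$$

In the same way, at least $L$ vertices of $U$ are heavy. By (3), $G$ has a $K\times L$ biclique. ■

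## 3 Further Remarks

### 3.1 Largest Submatrices

The integer programs in [9] maximize the number of entries of the submatrix instead of prescribing both dimensions. The matrix (2) covers this objective as well.

**Proposition 1** *For every pattern $w$, it is NP-hard to compute the largest number of entries in a $w$-submatrix.*

**Proof.** Peeters [7] proved that it is NP-hard to compute the largest number $B$ of edges in a biclique of a bipartite graph $G$. Let $Z$ be the largest number of entries in a $w$-submatrix of (2). The first direction of the proof above gives $Z\ge Bq^4$.

Any $w$-submatrix has $\sum_{v,u}|X_v||Y_u|$ entries. By (3), at most $B$ terms have both vertices heavy, and each of these is at most $q^4$. Every other term is at most $q^3$, and there are at most $|V||U|<q$ of them. Hence $Z<(B+1)q^4$, and $B=\lfloor Z/q^4\rfloor$. ■

### 3.2 A Smaller Matrix for Efficiently Computable Patterns

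If $w$ is computable in polynomial time, one may prefer the smaller, pattern-dependent reduction of Trapp and Prokopyev [9]. We note that its eight placement rules can be replaced by a single sort.

Let $U=\{1,\ldots,|U|\}$ and $n=|U|+2L$. For $v\in V$ and $1\le j\le n$, put $a_{vj}=j$ if $(v,j)\in E$, and $a_{vj}=0$ otherwise. The *upper end* of step $t$ is position $t+1$ if $w_t=+1$, and position $t$ otherwise. Each step contributes at most one new upper end, and each position is the upper end of at most two steps. We can therefore find $\ell\le2L$ such that steps $1,\ldots,\ell-1$ have exactly $L$ distinct upper ends.

In a $w$-submatrix of size $K\times\ell$, all entries at these $L$ positions are positive, so they give a $K\times L$ biclique.

Conversely, given such a biclique $(\bar V,\bar U)$, select the rows $\bar V$. Sort the upper ends $r$ by increasing height $w_1+\cdots+w_{r-1}$, breaking ties arbitrarily, and assign them the columns of $\bar U$ in increasing order. Fill the other positions with distinct zero columns. The lower end of each step either holds zero or precedes that step's upper end in the sorted list, so (1) holds.

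## 4 Conclusions

The hardness of $w$-OPSM follows from two facts shared by all patterns: distinct numbers can be arranged to follow the pattern, and a column containing both extreme values can have no neighbor. The resulting reduction is the same for every $w$, and it applies both to prescribed dimensions and to maximizing the number of entries. Like the reduction in [9], it produces rows with repeated values. We make no claim about the restriction to matrices without ties.
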